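# Every Neuron Counts: An Exponential Layerwise Width Hierarchy for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that width cannot be moved from one layer of a ReLU network to another. Fix any input dimension $d$ and hidden widths $n_1,\dots,n_k$, and let $D=\min\{d,\lfloor n_1/5\rfloor,\dots,\lfloor n_k/5\rfloor\}$. If $D>3k$, there is a nonempty open set of networks with these widths that have the following property. Any network of the same depth that computes the same function, and has even one neuron fewer in any one layer, must have width at least $(3/2)^{D-3k-1}$. The competing network may use arbitrary weights and skip connections. Below this threshold, one architecture therefore contains another of the same depth if and only if it is at least as wide in every layer.

Under approximation, a missing neuron in any but the last two hidden layers can be repaired, using skip connections, by roughly doubling two later layers. We prove that a missing constant factor cannot. At every depth, narrowing one layer by a fixed factor can force exponential size even for constant $L_2$ error. This second result also constrains competitors that are deeper than the target.

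## 1 Introduction

A fully connected architecture is a list of layer widths. Depth separations concern the length of this list. Eldan and Shamir [2] and Telgarsky [17] showed that shortening it can be exponentially expensive. Safran [14] recently proved that this happens between every two adjacent depths, by composing a layer that makes exponentially many copies of a function and places them in general position.

We ask about the entries of the list. *If a layer is kept but made narrower, can the other layers make up for it?* Very narrow layers are an obstacle because they discard information about the input [6]. This obstacle disappears when the layers are several times wider than the input, or when skip connections are allowed. Counting parameters or linear regions suggests that compensation should then be cheap, since one very wide layer supplies far more of both than was lost.

We prove that the smallest possible deficit is already exponentially expensive.

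**Theorem 1.1 (Informal version of Theorem 3.1).** *Every architecture of fixed depth whose hidden widths are $\Omega(d)$ computes a function with the following property. If a single neuron is removed from any one layer, the function can no longer be computed at that depth with width $2^{o(d)}$.*

For example, some networks with hidden widths $(n,n,n,n)$, where $n=5d$, cannot be rewritten with widths $(W,n-1,W,W)$ for any subexponential $W$. The same networks exclude a deficit in any of the other three positions. Similarly, exchanging two layers of different polynomial widths yields an incomparable class of functions.

Approximation behaves differently. A network with skip connections can try both states of a missing neuron and discard the wrong one two layers later (Proposition 4.2). The hierarchy nevertheless survives up to a constant factor in each layer.

**Theorem 1.2 (Informal version of Theorem 4.1).** *Every architecture with hidden widths $n_j\ge 5d$, of any depth, computes a function with the following property under a suitable distribution. Any network of the same depth and subexponential size that approximates it to a fixed constant error has at least $n_j/24-d$ neurons in layer $j$, for every $j$.*

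Section 2 fixes the model. Sections 3 and 4 state the two theorems and explain their proofs, and Section 5 lists open problems. The appendices contain complete proofs.

**Remark 1.3 (Some bound on the other layers is necessary).** Two hidden layers of sufficient width compute every continuous piecewise-linear function [1]; see also [21]. With skip connections and at least three hidden layers, any one layer can therefore be emptied at a finite cost. Theorem 1.1 shows that this cost is exponential from the first neuron on.

### 1.1 Related work

**Depth hierarchies.** The closest work is [14]. It separates adjacent depths in $L_2$ using targets of width $O(d^4)$, and it proves an exponential lower bound on the first layer of a two-hidden-layer network that exactly computes a certain three-hidden-layer target. In both results the competitor lacks a whole layer. We take from [14] the recursive copying scheme and the determinant argument for perturbing the copies. That paper in turn builds on the idea of collapsing a first layer on a region where it is affine [13, 15]. Our competitors have as many layers as the target, so collapsing one layer per copying step gives no contradiction. The new ingredient is an argument that carries a deficit of one neuron through all subsequent layers.

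**Identifiability.** Several works give conditions under which a ReLU network's parameters are determined by its function, by following how the kinks of one layer bend those of the next [3, 4, 11, 12]. These results compare networks of the same architecture, or assume that the competitor is generic. In particular, Grillo and Montúfar [4, Proposition 6.1] find an open set of networks with no shallower *generic* representation. Theorem 3.1 also holds on an open set, but the competitor may be nongeneric and exponentially wider in all layers but one.

**The role of width.** Lu et al. [8] and Vardi, Yehudai and Shamir [19] study the cost of narrowing all layers while increasing the depth. Bounds on the number of linear regions depend on the individual widths and detect layers narrower than the input [16]. We know of no earlier exponential separation between ReLU architectures of equal depth whose layers are all wider than the input.

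## 2 Preliminaries and Notation

**Conventions.** We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{0,t\}$, and $e_i$ for the standard basis vectors. A map $\psi$ is *homogeneous* if it is continuous and $\psi(\lambda b)=\lambda\psi(b)$ for all $\lambda\ge0$. For sets of integers, $I<J$ means that every element of $I$ is smaller than every element of $J$.

**Neural networks.** A *network with widths* $(m_1,\dots,m_k)$ has $k$ hidden layers, with $m_j\ge0$ neurons in layer $j$. Each neuron outputs $[z]_+$, where its *preactivation* $z$ is an affine function of the input and of the outputs of all neurons in earlier layers. The network's output is an affine function of the input and of all the neurons. We regard it as the only preactivation of layer $k+1$. The *width* is $\max_j m_j$ and the *size* is $\sum_j m_j$. Weights are arbitrary real numbers.

A network is *plain* if each layer, including the output, reads only the preceding layer. All our targets are plain, while our lower bounds apply to all networks.

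**Approximation.** The *error* of $N$ relative to $f$ under a distribution $\mathcal D$ is $\mathbb E_{x\sim\mathcal D}(N(x)-f(x))^2$.

## 3 An Exact Separation by a Single Neuron

**Theorem 3.1.** *Let $d,k,n_1,\dots,n_k$ be positive integers such that*
$$D:=\min\{d,\lfloor n_1/5\rfloor,\dots,\lfloor n_k/5\rfloor\}>3k .$$
*The parameter space of plain networks on $\mathbb R^d$ with widths $(n_1,\dots,n_k)$ contains a nonempty open set in which every network $f$ has the following property. If a network with widths $(m_1,\dots,m_k)$ agrees with $f$ on $[-1,1]^d$ and*
$$\max_j m_j<(3/2)^{D-3k-1},\tag{1}$$
*then $m_j\ge n_j$ for every $j\in[k]$.*

Unused neurons can always be added, so the theorem determines the inclusion order in this range.

**Corollary 3.2.** *Suppose that $D>3k$ and (1) holds. Every function computed by a plain network with widths $(n_1,\dots,n_k)$ is computed by one with widths $(m_1,\dots,m_k)$ if and only if $m_j\ge n_j$ for all $j$.*

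The threshold in (1) is exponential in $D$ for all depths $k\le D/4$. Since layers may be empty, the theorem also covers shallower competitors.

### 3.1 Construction and proof technique

Suppose that the competitor has too few neurons in layer $j$. We restrict both networks to smaller and smaller sets, one layer at a time.

**Step 1: Placing copies along every neuron.** Each layer of the target maps exponentially many small cubes onto the domain of the next layer. Any hyperplane meets an exponentially small fraction of them (Lemma A.1). Using a few extra input coordinates, we arrange such a family of cubes *inside the activation hyperplane of every neuron*, including the neurons whose only other role is to pass the input forward (Lemma B.1).

**Step 2: Finding a missing kink.** As in [14], we pass to a copy on which the first $j-1$ layers of both networks are affine. There, layer $j$ of the target has more hyperplanes than layer $j$ of the competitor, so one of them is missing. We choose a cube inside it that all the competitor's hyperplanes avoid. Let $b$ be the coordinate transverse to the missing hyperplane. Near this cube the target has computed $[b]_+$, while the competitor has computed only affine functions.

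**Step 3: Showing that the competitor stays behind.** The competitor can compute $[b]_+$ in its next layer, but by then the target has used this value. In general, suppose the target holds a function $\Psi(b)$ outside the space $\mathcal F$ of functions available to the competitor. The target next computes $[t+\Psi(b)]_+$, where $t$ is a new coordinate. The copying construction ensures that $t$ has so far entered the competitor only linearly. On a suitable cube, the competitor's new nonlinear functions are therefore of the form $[\alpha t+\psi(b)]_+$ with $\psi\in\mathcal F$. Comparing $t\to+\infty$ with $t\to-\infty$ shows that the target's new function is again unavailable (Lemma B.3). This repeats until the output layer.

## 4 A Layerwise $L_2$ Separation

The next theorem places no restriction on either depth.

**Theorem 4.1.** *Let $d\ge2$, $k\ge1$ and $n_1,\dots,n_k\ge5d$. There are a plain network $f$ with widths $(n_1,\dots,n_k)$ and an absolutely continuous distribution $\mathcal D$ on $[-1,1]^d$, under which $f$ is uniformly distributed on $[-1,1]$, such that the following holds.*

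*Suppose that a network with widths $(m_1,\dots,m_{k'})$ and size at most $\frac12(3/2)^d$ has error less than $1/12$. Then $[k']$ contains nonempty intervals $I_1<\dots<I_k$ such that*
$$\prod_{j\in I_i}3\Big(1+\frac{m_j}d\Big)\ \ge\ \frac{n_i}{8d}\qquad\text{for all } i\in[k].\tag{2}$$
*In particular $k'\ge k$, and if $k'=k$ then $m_j\ge n_j/24-d$ for every $j$.*

The competitor must thus devote a separate block of layers to each layer of the target, in the same order. With $c$ spare layers, at least $k-c$ of these blocks are single layers. The conclusion $k'\ge k$ is an adjacent-depth hierarchy like that of [14], with target width $5d$ in place of $O(d^4)$ and a smaller exponential base. As in that work, the target is very steep relative to its domain, and we claim no circuit lower bounds of the kind discussed in [18].

The following observation shows that Theorem 3.1, as stated, cannot extend to approximation.

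**Proposition 4.2.** *Let $f$ be a plain network with widths $(n_1,\dots,n_k)$, let $j\le k-2$, and let $t\le n_j$. Under any compactly supported distribution, $f$ can be approximated to arbitrarily small error by networks in which layers $j,j+1,j+2$ have widths*
$$n_j-t,\qquad 2^tn_{j+1}+2t,\qquad 2^tn_{j+2},$$
*and all other widths are unchanged.*

### 4.1 Construction and proof technique

A layer of width $n$ can create $q^d$ copies, where $q$ is about $n/(2d)$. A layer of width $m$ divides space into at most $(3(1+m/d))^d$ cells. If $m$ is a small fraction of $n$, a typical copy shares its cell with exponentially many others. Within one cell, the next layer is a single arrangement of hyperplanes, so it too misses most of these copies. One layer of the target then collapses two layers of the competitor. The same count applies to longer runs of narrow layers and gives (2). The argument is analogous to round elimination in communication complexity [9].

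## 5 Conclusions and Future Work

Below an exponential threshold, the width of each layer is a separate resource. This holds to the last neuron for exact computation, and up to a constant factor for constant-error approximation.

Two gaps remain. The proof of Theorem 3.1 uses up three dimensions per layer, and we do not know whether a single neuron still matters when the depth is much larger than the dimension. We also do not know whether the factor $24$ in Theorem 4.1 can be brought arbitrarily close to $1$ while keeping an exponential lower bound.

## Appendix A. Perturbing a grid

We adapt the determinant argument of [14, Lemma A.1]. We ask for less than general position, which lets us use only coordinate thresholds as features.

**Lemma A.1.** *Let $D\ge1$, $q\ge3$ and $0<\varepsilon\le1/4$. There are nonzero vectors $v_{i,a}\in\mathbb R^D$, for $i\in[D]$ and $a\in[q-1]$, and a number $\rho>0$ with the following property. For $s\in\{0,\dots,q-1\}^D$ put*
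$$p_s=\sum_{i=1}^D\sum_{a=1}^{s_i}v_{i,a},\qquad K_s=p_s+[-\rho,\rho]^D .$$
*Then $K_s\subseteq s+[-\varepsilon,\varepsilon]^D$ for all $s$, and every hyperplane meets at most $2^{D-1}$ of the cubes $K_s$.*

*Proof.* Let $\chi(s)\in\{0,1\}^{D(q-1)}$ have coordinates $\mathbf 1[s_i\ge a]$, and let $V$ be the matrix with columns $v_{i,a}$. The map $\chi$ is injective, and $p_s=V\chi(s)$. The matrix $V_0$ with columns $v_{i,a}=e_i$ satisfies $V_0\chi(s)=s$.

Call a tuple $(s^0,\dots,s^D)$ *independent* if the matrix $X$ with columns $\chi(s^i)-\chi(s^0)$, $i\in[D]$, has rank $D$. For such a tuple, $\det(VX)$ is a nonzero polynomial in $V$, since it equals $1$ at a left inverse of $X$. There are finitely many tuples. We can therefore choose $V$ at which none of these polynomials vanishes, and so close to $V_0$ that its columns are nonzero and $\|p_s-s\|_\infty\le\varepsilon/2$ for all $s$. By continuity, there is $\rho\in(0,\varepsilon/2]$ such that, for every independent tuple, any points chosen one from each of $K_{s^0},\dots,K_{s^D}$ are affinely independent. No hyperplane meets all the cubes of an independent tuple.

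An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ zero-one vectors (cf. [10]). Hence any set of more than $2^{D-1}$ indices contains an independent tuple. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 A layer with copies along every neuron

**Lemma B.1.** *Let $D\ge1$ and $n\ge5D+4$. There are $\varepsilon>0$, cubes $K_s$ with centers $p_s$ as in Lemma A.1 with $q=3$, and a map*
$$T:\mathbb R^{D+3}\to\mathbb R^D,\qquad T(y)=c_0+\sum_{\nu=1}^n c_\nu[z_\nu(y)]_+,$$
*with the following properties.*

1. *The vectors $c_1,\dots,c_n$ are nonzero. The affine functions $z_1,\dots,z_n$ are pairwise linearly independent, and $z_1(y)$ is the last coordinate of $y$.*

2. *For each $\nu\in[n]$ there are a set $G_\nu\subseteq\{0,1,2\}^D$ with $|G_\nu|\ge3^{D-1}$ and an affine bijection $\phi_\nu:\mathbb R^D\times\mathbb R^2\times\mathbb R\to\mathbb R^{D+3}$ with $z_\nu(\phi_\nu(x,\theta,t))=t$. Whenever $s\in G_\nu$, $x\in K_s$ and $\|\theta\|_\infty\le\varepsilon$, the point $y=\phi_\nu(x,\theta,0)$ satisfies*
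$$y\in(-3,3)^{D+3},\qquad z_\mu(y)\ne0\ \text{ for all }\mu\ne\nu,\qquad T(y)=x-p_s.$$

*Proof.* Write $y=(x,\beta,\zeta)\in\mathbb R^D\times\mathbb R^2\times\mathbb R$. Set $z_1=\zeta$ and $c_1=e_1$. Every other neuron has preactivation
$$z_\nu=h_\nu(x)+\langle\omega_\nu,\beta\rangle,$$
where $\omega_\nu\in\mathbb R^2$ is a unit vector and $h_\nu$ is given in the table. The vectors $v_{i,a}$ and $u_l$ are chosen later and do not affect the preactivations.

| Type | Indices | $h_\nu(x)$ | $c_\nu$ |
|---|---|---|---|
| lower step | $i\in[D],\ a\in[2]$ | $x_i-a+3/4$ | $-2v_{i,a}$ |
| upper step | $i\in[D],\ a\in[2]$ | $x_i-a+1/4$ | $2v_{i,a}$ |
| carrier | $i\in[D]$ | $x_i+1/4$ | $e_i$ |
| padding | $l\in[n-5D-1]$ | $1/4$ | $u_l$ |

The two step neurons with the same $(i,a)$ are *partners* and share a direction $\omega_\nu$. Apart from this, the directions are pairwise nonparallel. Partners differ by a nonzero constant, so all the $z_\nu$ are pairwise linearly independent.

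*Signs.* At every $s\in\{0,1,2\}^D$ we have $|h_\mu(s)|\ge1/4$ for all $\mu\ge2$. Let $G_1$ be the whole grid, and let $\phi_1$ be the identity. For $\nu\ge2$, let $\omega_\nu^\perp$ be a unit vector orthogonal to $\omega_\nu$, and put
$$G_\nu=\{s:|h_\nu(s)|=1/4\},\qquad \phi_\nu(x,\theta,t)=\big(x,\ (t-h_\nu(x))\,\omega_\nu+\theta_1\omega_\nu^\perp,\ \theta_2-1\big).$$
Then $z_\nu\circ\phi_\nu=t$. For the first three types, $G_\nu$ is given by $s_i=a-1$, $s_i=a$ and $s_i=0$, respectively. For padding neurons it is the whole grid. Thus $|G_\nu|\ge3^{D-1}$.

Let $s\in G_\nu$ and $y=\phi_\nu(s,0,0)$. We claim that $z_\mu(y)$ is nonzero and has the sign of $h_\mu(s)$ for every $\mu\notin\{1,\nu\}$. If $\nu=1$, this holds because $\beta=0$. If $\nu\ge2$, then $\beta=\pm\omega_\nu/4$. The partner $\mu$ of $\nu$, if there is one, has $|h_\mu(s)|=3/4$. Every other $\mu$ has $|\langle\omega_\mu,\beta\rangle|<1/4$. This proves the claim. Also, $z_1(y)=-1$ when $\nu\ge2$, and $y\in(-3,3)^{D+3}$.

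By continuity, there is $\varepsilon\in(0,1/4]$ such that these strict signs and this inclusion persist at $\phi_\nu(x,\theta,0)$ whenever $\|x-s\|_\infty\le\varepsilon$ and $\|\theta\|_\infty\le\varepsilon$. Since $z_\nu=0$ at every such point, we have there
$$[z_1]_+=0,\qquad [z_\mu]_+=z_\mu\,\mathbf 1[h_\mu(s)>0]\quad\text{for all }\mu\ge2.\tag{3}$$

*Output weights.* Take $v_{i,a}$ and $K_s$ from Lemma A.1 with this $\varepsilon$. Choose the $u_l$ so that
$$\sum_{\nu\ \text{carrier or padding}}c_\nu\,\omega_\nu^{\mathsf T}=0.\tag{4}$$
This is possible because the padding directions span $\mathbb R^2$. There are at least three of them, pairwise nonparallel, so they satisfy a linear relation whose coefficients $\lambda_l$ are all nonzero. Adding $M\lambda_le_1$ to each $u_l$ preserves (4), and makes every $u_l$ nonzero when $M$ is large. Finally, set $c_0=-\frac14\big(\sum_ie_i+\sum_lu_l\big)$.

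At a point satisfying (3), all carriers and padding neurons act linearly. By (4), they contribute exactly $x$ together with $c_0$. The partners with index $(i,a)$ contribute $-v_{i,a}\mathbf 1[s_i\ge a]$. Hence $T=x-p_s$. ∎

### B.2 The target

It suffices to treat $d=D$: any further input coordinates may receive arbitrary weights and be set to zero in the argument. After rescaling the input, we may also work on $[-3,3]^D$.

For $0\le i\le k$ put $D_i=D-3i\ge1$ and $B_i=[-3,3]^{D_i}$. For $i\in[k]$ we have $n_i\ge5D_i+4$, so Lemma B.1 gives a map $T_i:\mathbb R^{D_{i-1}}\to\mathbb R^{D_i}$ with $n_i$ neurons. We omit the index $i$ from its other data. Choose an invertible matrix $A_i$ such that
$$p_s+A_i^{-1}B_i\subseteq K_s\ \text{ for all }s,\qquad\text{and the last coordinate of }A_ic_\nu\text{ is nonzero for all }\nu\in[n_i].$$
A large multiple of a generic matrix will do.

The *reference network* computes the last coordinate of $(A_kT_k)\circ\dots\circ(A_1T_1)$. After merging consecutive affine maps, it is a plain network with widths $(n_1,\dots,n_k)$. Let $Z_i=(z_1,\dots,z_{n_i})$ be the preactivation map of $T_i$. Put $n_{k+1}=1$, and let $Z_{k+1}(y)$ be the last coordinate of $y$. The choice of $A_i$ gives:

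> $(*)$ For each $i\in[k]$, every neuron of layer $i$ has nonzero weight in the first preactivation of layer $i+1$.

Let $f$ be any plain network whose parameters are within $\xi$ of those of the reference network. Below, the constants in $O(\xi)$ and the required smallness of $\xi$ depend only on the reference network. In particular, $(*)$ holds for $f$. Let $N$ be a network with widths $(m_1,\dots,m_k)$ satisfying (1).

### B.3 Restricting both networks

For $0\le i\le k$, a *chart at level $i$* has variables $y\in\mathbb R^{D_i}$ and a possibly empty vector $b$ of auxiliary real variables. It consists of:

- an affine map $\iota(y,b)$ with values in $\mathbb R^D$;
- an affine map $\tilde Z:\mathbb R^{D_i}\to\mathbb R^{n_{i+1}}$ whose coefficients are within $O(\xi)$ of those of $Z_{i+1}$;
- a homogeneous map $\Psi(b)$ with values in $\mathbb R^{n_{i+1}}$;
- a vector space $\mathcal F$ of homogeneous real functions of $b$ that contains the linear functions.

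We require that, for all $y\in B_i$ and all $b$ in some neighborhood of $0$, the point $\iota(y,b)$ lies in $B_0$ and the following hold at this input.

**(a)** The preactivation vector of layer $i+1$ of $f$ is $\tilde Z(y)+\Psi(b)$.

**(b)** The output of each neuron in the first $i$ layers of $N$ has the form $\ell(y)+\psi(b)$, with $\ell$ affine and $\psi\in\mathcal F$.

The input coordinates also have the form in (b). Therefore so does every preactivation in layer $i+1$ of $N$. The identity map, with no auxiliary variables, gives a chart at level $0$.

**Lemma B.2.** *Given a chart at level $i-1$, where $i\in[k]$, and an index $\nu\in[n_i]$, there is a chart $(\iota',\tilde Z',\Psi',\mathcal F')$ at level $i$, with auxiliary variables $(b,t)$, such that:*

1. *$\mathcal F'$ is spanned by $\mathcal F$, by $t$, and by one function $[\alpha t+\psi(b)]_+$ for each preactivation in layer $i$ of $N$ that has the form $\alpha\tilde Z_\nu(y)+\psi(b)$ with $\alpha\in\mathbb R$ and $\psi\in\mathcal F$.*

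2. *The first coordinate of $\Psi'$ is*
$$\Psi_1'(b,t)=g(b)+\lambda t+\gamma\,[t+\Psi_\nu(b)]_+$$
*for some homogeneous $g$ and some $\lambda,\gamma\in\mathbb R$ with $\gamma\ne0$.*

*Proof.* Define $\tilde\phi(x,\theta,t)=\phi_\nu(x,\theta,t^*)$, where $t^*$ solves $\tilde Z_\nu(\phi_\nu(x,\theta,t^*))=t$. The coefficient of $t^*$ in this equation is $1+O(\xi)$. Thus $\tilde\phi$ is an affine bijection within $O(\xi)$ of $\phi_\nu$, and $\tilde Z_\nu\circ\tilde\phi=t$.

Lemma B.1 and compactness give the following for small $\xi$. For each $s\in G_\nu$, the set
$$\tilde\phi\big(K_s\times[-\varepsilon,\varepsilon]^2\times\{0\}\big)$$
lies in the interior of $B_{i-1}$. On it, each $\tilde Z_\mu$ with $\mu\ne\nu$ has a constant nonzero sign, the same as in the unperturbed case.

*Choosing a cube.* Substitute $y=\tilde\phi(x,\theta,t)$. A preactivation $\ell(y)+\psi(b)$ in layer $i$ of $N$ becomes
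$$\bar\ell(x,\theta)+\alpha t+\psi(b)$$
with $\bar\ell$ affine. Call it *aligned* if $\bar\ell\equiv0$, which is equivalent to $\ell=\alpha\tilde Z_\nu$.

If a preactivation is not aligned, the values of $\theta$ for which $\bar\ell(\cdot,\theta)\equiv0$ lie in a line. Fix $\theta\in[-\varepsilon,\varepsilon]^2$ outside all these lines. For each nonaligned preactivation, the zero set of $\bar\ell(\cdot,\theta)$ is then empty or a hyperplane. By (1), these sets together meet at most
$$m_i2^{D_i-1}<3^{D_i-1}\le|G_\nu|$$
cubes. Fix $s\in G_\nu$ such that none of them meets $K_s$, and set
$$\iota'(y',b,t)=\iota\big(\tilde\phi(p_s+A_i^{-1}y',\theta,t),\ b\big).$$
For $y'\in B_i$ and small $(b,t)$, the argument of $\iota$ lies in the range where the old chart is valid.

*The competitor.* By compactness of $K_s$, each nonaligned preactivation has constant sign for $y'\in B_i$ and small $(b,t)$. The output of its neuron is therefore zero, or an affine function of $y'$ plus $\alpha t+\psi(b)$. An aligned neuron outputs $[\alpha t+\psi(b)]_+$. Each earlier neuron outputs an affine function of $y'$ plus an element of $\mathcal F+\mathbb Rt$. This proves (b), with $\mathcal F'$ as in item 1.

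*The target.* For $y'\in B_i$ and small $(b,t)$, the set $J$ of active neurons other than $\nu$ in layer $i$ of $f$ is fixed. It depends only on $i$, $\nu$ and $s$. Let $w_\mu$ be the vector of outgoing weights of neuron $\mu$, and let $w_0$ be the bias vector of layer $i+1$. The preactivation vector of that layer is
$$w_0+\sum_{\mu\in J}w_\mu\big(\tilde Z_\mu(y)+\Psi_\mu(b)\big)+w_\nu\,[t+\Psi_\nu(b)]_+,\qquad y=\tilde\phi(p_s+A_i^{-1}y',\theta,t).$$
Since $y$ is affine in $(y',t)$, this expression equals $\tilde Z'(y')+\Psi'(b,t)$, where $\tilde Z'$ is affine and $\Psi'$ is homogeneous. Item 2 follows, with $\gamma\ne0$ by $(*)$.

In the unperturbed case, Lemma B.1 gives
$$\tilde Z'(y')=Z_{i+1}\Big(A_iT_i\big(\phi_\nu(p_s+A_i^{-1}y',\theta,0)\big)\Big)=Z_{i+1}(y').$$
In general, the weights and the coefficients of $\tilde Z$ and $\tilde\phi$ differ from their unperturbed values by $O(\xi)$. There are finitely many choices of $(\nu,s)$, and $\theta$ is bounded. Hence $\tilde Z'$ is within $O(\xi)$ of $Z_{i+1}$, with a constant independent of $N$. ∎

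The next lemma keeps the competitor behind. In the language of Newton polytopes, its proof subtracts two opposite faces; face maps are used for other lower bounds in [5, 7].

**Lemma B.3.** *In Lemma B.2, if $\Psi_\nu\notin\mathcal F$, then $\Psi_1'\notin\mathcal F'$.*

*Proof.* Consider the vector space of functions $F(b,t)$ such that, for every fixed $b$, the function $t\mapsto F(b,t)-F(b,-t)$ agrees with an affine function for all large $t$. Let $(\partial F)(b)$ be the constant term of that affine function. The operator $\partial$ is linear. It annihilates $t$ and all functions of $b$ alone. For any function $\psi$, with the convention $\operatorname{sign}(0)=0$,
$$\partial\,[\alpha t+\psi(b)]_+=\operatorname{sign}(\alpha)\,\psi .$$
Thus $\partial\mathcal F'\subseteq\mathcal F$, whereas $\partial\Psi_1'=\gamma\Psi_\nu\notin\mathcal F$. ∎

*Proof of Theorem 3.1.* Suppose that $N=f$ on $B_0$ and that $m_j<n_j$ for some $j$.

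For $i=1,\dots,j-1$, apply Lemma B.2 with $\nu=1$ and then set $t=0$. This yields a chart at level $j-1$ with no auxiliary variables.

In this chart, the $m_j$ preactivations in layer $j$ of $N$ are affine functions of $y$. For small $\xi$, the $n_j$ functions $\tilde Z_\nu$ are pairwise linearly independent. So there is an index $\nu$ such that none of these preactivations is a nonzero multiple of $\tilde Z_\nu$. Apply Lemma B.2 with this $\nu$. The resulting chart at level $j$ has
$$\mathcal F=\mathbb Rt,\qquad \Psi_1(t)=\lambda t+\gamma[t]_+\notin\mathcal F .$$

For $i=j+1,\dots,k$, apply Lemmas B.2 and B.3 with $\nu=1$. We reach a chart at level $k$ with $\Psi_1\notin\mathcal F$.

At the inputs $\iota(0,b)$ with $b$ small, the output of $f$ is a constant plus $\Psi_1(b)$. The output of $N$ is a constant plus $\psi(b)$ for some $\psi\in\mathcal F$. The two outputs agree, and taking $b=0$ shows that the constants agree. Hence $\Psi_1=\psi$ near the origin, and by homogeneity everywhere. This contradicts $\Psi_1\notin\mathcal F$. ∎

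## Appendix C. Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Put $q_i=\lfloor(n_i/d+1)/2\rfloor$. Since $n_i\ge5d$,
$$q_i\ge3,\qquad(2q_i-1)d\le n_i,\qquad \frac{q_i}3\ge\frac{2n_i}{15d}\ge\frac{n_i}{8d}.\tag{5}$$

*Construction.* For each $i\in[k]$, apply Lemma A.1 in dimension $d$ with $q=q_i$ and $\varepsilon=1/4$. Mark the resulting data with the superscript $i$. Define
$$T_i(x)=\sum_{l=1}^d\big([x_l+1]_+-1\big)e_l-2\sum_{l=1}^d\sum_{a=1}^{q_i-1}\Big(\big[x_l-a+\tfrac34\big]_+-\big[x_l-a+\tfrac14\big]_+\Big)v^i_{l,a}.$$
This map uses $(2q_i-1)d\le n_i$ neurons, and $T_i(x)=x-p_s^i$ on $K_s^i$.

Let $B_{i-1}=[-q_i,q_i]^d$, which contains all the cubes $K_s^i$, and let $B_k=[-1,1]^d$. Choose $r_i>0$ such that $p_s^i+r_iB_i\subseteq K_s^i$ for all $s$. Let $f$ be the last coordinate of
$$(T_k/r_k)\circ\dots\circ(T_1/r_1),$$
padded with unused neurons.

Draw $X_k$ uniformly from $B_k$, and independently draw each $s^i$ uniformly from $\{0,\dots,q_i-1\}^d$. Set $X_{i-1}=p^i_{s^i}+r_iX_i$, and let $\mathcal D$ be the law of $X_0$. This law is absolutely continuous and supported in $B_0$. Rescaling the input moves it into $[-1,1]^d$ without affecting widths or errors, so we ignore this rescaling. The value $f(X_0)$ is the last coordinate of $X_k$. It is uniform on $[-1,1]$ and independent of $s^1,\dots,s^k$.

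*Blocks.* Let $N$ have widths $(m_1,\dots,m_{k'})$ and size at most $\frac12(3/2)^d$. Put $m_{k'+1}=1$ and $\kappa_j=3(1+m_j/d)$. We use the classical fact that $m$ hyperplanes divide $\mathbb R^d$ into at most $\sum_{l=0}^d\binom ml$ open cells [20]. For $m=m_j$, this is at most $\binom{m_j+d}d\le\kappa_j^d$.

Form consecutive intervals $I_1,I_2,\dots$ greedily, starting from layer $1$. The interval $I_i$ ends as soon as $\prod_{j\in I_i}\kappa_j>q_i/3$, or when it reaches layer $k'+1$. If $I_1,\dots,I_k$ all lie in $[k']$, then (2) follows from (5). Otherwise, $I_1,\dots,I_h$ partition $[k'+1]$ for some $h\le k$. We show that the error is then at least $1/12$. By construction,
$$\prod_{l\in I_i,\ l<j}\kappa_l\le q_i/3\qquad\text{for all } i\le h \text{ and } j\in I_i.\tag{6}$$

*Collapsing one block.* Say that a layer is *frozen* on a cube if each of its preactivations is constant or has no zero there. Fix $i\le h$ and condition on $s^1,\dots,s^{i-1}$. We may then view $N$ as a function of $x=X_{i-1}\in B_{i-1}$. Suppose that all layers before $I_i$ are frozen on $B_{i-1}$, so that their outputs are affine in $x$.

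Process the layers $j\in I_i$ in order. We maintain a partition of the surviving cubes $K_s^i$ into groups, starting with a single group containing all of them. On the cubes of one group, the layers processed so far are frozen and have the same activation pattern.

On each group, the preactivations of layer $j$ are therefore given by $m_j$ fixed affine functions of $x$. Discard the cubes met by the zero set of a nonconstant one. This removes at most $m_j2^{d-1}$ cubes from the group. Split the remaining cubes according to the cell of the arrangement that contains them, which gives at most $\kappa_j^d$ new groups.

By (6), there are at most $(q_i/3)^d$ groups when layer $j$ is processed. The fraction of the $q_i^d$ cubes discarded at that layer is thus at most
$$\frac{(q_i/3)^d\,m_j\,2^{d-1}}{q_i^d}=\frac{m_j}2\Big(\frac23\Big)^d .$$
If $s^i$ indexes a surviving cube, then all layers up to the end of $I_i$ are frozen as functions of $X_i\in B_i$.

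*The error.* By a union bound, the probability that some $s^i$ with $i\le h$ indexes a discarded cube is at most
$$\frac12\Big(\frac23\Big)^d\Big(1+\sum_{j=1}^{k'}m_j\Big)\le\frac12,$$
where we used $1\le\frac12(3/2)^d$ for $d\ge2$. For every other choice of $s^1,\dots,s^h$, the output layer is frozen. Conditional on such a choice, either $N(X_0)\ge0$ always or $N(X_0)\le0$ always, while $f(X_0)$ is uniform on $[-1,1]$. The conditional error is therefore at least $\frac12\int_0^1u^2\,du=\frac16$, and the total error is at least $\frac1{12}$. ∎

*Proof of Proposition 4.2.* Delete $t$ neurons from layer $j$. Their preactivations $z_1,\dots,z_t$ remain available to layer $j+1$ through skip connections. Fix $\delta>0$.

For each $\sigma\in\{0,1\}^t$, the new layer $j+1$ contains a copy of the old one in which every $[z_i]_+$ is replaced by $\sigma_iz_i$. It also contains the $2t$ neurons $[z_i]_+$ and $[\delta-z_i]_+$. Let $a^\sigma$ be the preactivation vector of the old layer $j+2$ computed from copy $\sigma$, and put
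$$P_\sigma=\sum_{i:\,\sigma_i=0}[z_i]_++\sum_{i:\,\sigma_i=1}[\delta-z_i]_+ .$$
The new layer $j+2$ computes $[a^\sigma-\delta^{-2}P_\sigma]_+$, coordinatewise, for every $\sigma$. The rest of the network uses the sum of these vectors in place of the old layer $j+2$.

Fix an input and let $\sigma_i^*=\mathbf 1[z_i>0]$. Once $\delta$ is smaller than every positive $z_i$, we have $P_{\sigma^*}=0$ and $P_\sigma\ge\delta$ for all $\sigma\ne\sigma^*$. The vectors $a^\sigma$ do not depend on $\delta$. So for all small $\delta$ the sum equals $[a^{\sigma^*}]_+$, and the new network agrees with $f$ at this input. Each summand lies between $0$ and $[a^\sigma]_+$, so the outputs are bounded on compact sets, uniformly in $\delta$. By dominated convergence, the error tends to zero as $\delta\to0$. ∎
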